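# On accretive operators of order greater than two and obstacle problems in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of variational inequalities in Banach spaces usually assumes that the operator is accretive. We determine how high the order of such an operator can be in $L^p(\mathbb R^d)$, where $1<p<\infty$ and $p\ne2$. Put $p_*=\min\{p,p/(p-1)\}$. We prove that $(-\Delta)^{m/2}$ is accretive if and only if $m\le 1+p_*$, and that it satisfies a Stroock–Varopoulos inequality if and only if $m<1+p_*$. No scalar pseudodifferential operator with a nonzero homogeneous principal symbol of order greater than $1+p_*$ is accretive. As an application, we consider the obstacle problem for $I+(-\Delta)^{m/2}$, with two obstacles between which some test function lies. Its solution operator is nonexpansive in $L^p$ when $m\le1+p_*$, and an anchored iteration converges strongly in $L^p$ when $m<1+p_*$.

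**AMS subject classifications:** 47H06, 47B44, 47D06, 35R11, 49J40

**Key words:** accretive operator, variational inequality, fractional Laplacian, contraction semigroup, strong convergence

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, let $C\subset E$ be closed and convex, and let $A$ be an operator in $E$. Aoyama, Iiduka and Takahashi [1] studied the problem of finding $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\qquad x\in C. \tag{1}$$
Given a sunny nonexpansive retraction $Q$ onto $C$, Yao, Noor, Noor and Liou [15] proposed the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q[\beta_nu+(1-\beta_n)Q(x_n-\lambda_nAx_n)]. \tag{2}$$
They studied its strong convergence for inverse strongly accretive $A$, in uniformly convex and 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping. The starting point of both papers is that $A$ is accretive, that is, $\langle Ax-Ay,J(x-y)\rangle\ge0$.

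Obstacle problems are the first motivation named in [15], and it is natural to ask which of them are accretive outside Hilbert space. In $L^p$ the constraint causes no difficulty. Truncation is a sunny nonexpansive retraction onto an order interval, and (1) becomes the usual pointwise complementarity system. The question is therefore about the operator.

Two answers are classical. For $0<m\le2$, the operator $\Lambda^m=(-\Delta)^{m/2}$ is accretive in every $L^p$, because its heat kernel is positive; see [13] and [4]. In the other direction, Langer and Maz'ya [8] proved that no differential operator of order greater than two is accretive in $L^p$ for $p\ne2$. The book [3] surveys this subject, and [6] gives spectral restrictions on contraction semigroups in these spaces.

For $m>2$ the heat kernel of $\Lambda^m$ changes sign, which suggests that two is the highest possible order. We show that this is not so. For $1<p<\infty$ and $p\ne2$, the exact condition for $\Lambda^m$ to be accretive in $L^p(\mathbb R^d)$ is
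$$m\le1+p_*,\qquad p_*=\min\{p,p'\},\quad p'=\frac p{p-1}, \tag{3}$$
in every dimension (Theorem 1). The Stroock–Varopoulos inequality holds exactly when (3) is strict (Theorem 2). Condition (3) is also necessary for scalar operators with a nonzero homogeneous principal symbol, which may depend on $x$ and need not be symmetric or elliptic (Theorem 3).

The proof uses the tangent line inequality for $|t|^p$ under a singular integral, as Córdoba and Córdoba [4] do for $m<2$. For $m>2$ that integral has the wrong sign. The new step is to replace the translate $v(x+y)$ by the linear extrapolation $v(x+y)-y\cdot\nabla v(x+y)$, which restores the sign and leaves a scalar inequality.

Two earlier results are related. Fefferman and Shapiro [5] showed that a convolution contraction of $L^p$ on the circle can fix the constants without being positive. The limiting order $3$ in (3) also appears in the truncation theorems for $H^{m/2}$ of Bourdaud and Meyer [2] and Musina and Nazarov [9].

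In Section 4 we return to variational inequalities and adapt (2) to obstacle problems of order $m$.

## 2. Preliminaries

Throughout, $d\ge1$, $m>0$, $1<p<\infty$ and $L^p=L^p(\mathbb R^d)$. Functions are real unless we say otherwise. We write
$$t^{\langle q\rangle}=|t|^q\operatorname{sgn}t,\qquad J_pv=|v|^{p-2}v,\qquad \langle f,g\rangle=\int f\bar g\,dx,\qquad \partial_y=y\cdot\nabla .$$
The operator $\Lambda^m$ has symbol $|\xi|^m$. Since $J_pv$ is a positive multiple of $Jv$, accretivity of $\Lambda^m$ in $L^p$ means
$$\langle\Lambda^mv,J_pv\rangle\ge0,\qquad v\in C_c^\infty. \tag{4}$$
For $w\in L^2$, put
$$\mathcal E(w)=(2\pi)^{-d}\int|\xi|^m|\hat w(\xi)|^2d\xi\in[0,\infty].$$
This functional is convex and lower semicontinuous on $L^2$.

Let $B(b,a)=|b|^p-|a|^p-p\,a^{\langle p-1\rangle}(b-a)$. There is $c>0$, depending on $p$, such that
$$B(b,a)\ge c\,\big(b^{\langle p/2\rangle}-a^{\langle p/2\rangle}\big)^2. \tag{5}$$
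Indeed, the quotient of $B(b,a)$ by the square on the right is homogeneous of degree zero, is positive and continuous for $a\neq b$, and tends to $2(p-1)/p$ as $b/a\to1$.

The first three lemmas are standard.

**Lemma 1** (see [11] and [12, Chapter V]). *The operators $S(t)=e^{-t\Lambda^m}$ form a $C_0$-semigroup on $L^p$, differentiable for $t>0$. Its generator is $-\Lambda^m$ on the Bessel potential space $H^{m,p}$, and $C_c^\infty$ is a core. Hence (4) is equivalent to each of the conditions*
$$\|S(t)\|_{p\to p}\le1\ \text{ for all }t>0,\qquad \|(I+\lambda\Lambda^m)^{-1}\|_{p\to p}\le1\ \text{ for all }\lambda>0.$$
*By duality, (4) holds for $p$ if and only if it holds for $p'$.*

**Lemma 2** (Stroock–Varopoulos, see [13]). *If $m\le2$ and $v\in C_c^\infty$, then $\langle\Lambda^mv,J_pv\rangle\ge\frac{4(p-1)}{p^2}\,\mathcal E(v^{\langle p/2\rangle})$.*

**Lemma 3** (see [14]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\sigma_n\to0$. Then $a_n\to0$.*

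We often use the fact that $\nabla v=0$ almost everywhere on $\{v=0\}$.

**Lemma 4.** *Let $1<p<2$ and $v\in C_c^\infty$. Then*
$$-\langle\partial_y^2v,J_pv\rangle=(p-1)\int_{v\ne0}|v|^{p-2}(\partial_yv)^2dx<\infty. \tag{6}$$
*Moreover, $w=v^{\langle p/2\rangle}$ belongs to $H^1$, and $\nabla w=\frac p2|v|^{p/2-1}\nabla v\,\mathbf 1_{\{v\ne0\}}$.*

**Proof.** Replace $t^{\langle p-1\rangle}$ by $(p-1)\int_0^t(r^2+\delta)^{(p-2)/2}dr$ and integrate by parts. As $\delta\downarrow0$, dominated convergence on the left and monotone convergence on the right give (6). By (6) and dominated convergence, the functions $\frac p2\int_0^{v}(r^2+\delta)^{(p-2)/4}dr$ converge to $w$ in $H^1$, with the stated limiting gradient. □

The exponent $1+p$ enters through the next lemma. For $1<p<2$ and $m>2$, define
$$F(h)=|1+h|^p+|1-h|^p-2-p(p-1)h^2,\qquad I_m(t)=\int_t^\infty F(h)\,h^{-1-m}dh\quad(t>0).$$
The function $F$ is even, and $|F(h)|\le Mh^2$ for some constant $M$.

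**Lemma 5.** *Let $1<p<2$ and $2<m\le1+p$. Then $I_m(t)<0$ for all $t>0$. If $m<1+p$, there is $\kappa>0$ such that $I_m\le-\kappa$ on $(0,1]$.*

**Proof.** Put $R=1/t$. The substitution $h=1/r$ and Taylor's formula give
$$\begin{aligned}
I_{1+p}(t)&=\int_0^R\big[(r+1)^p+|r-1|^p-2r^p-p(p-1)r^{p-2}\big]dr\\
&=\frac{(R+1)^{p+1}+(R-1)^{\langle p+1\rangle}-2R^{p+1}}{p+1}-pR^{p-1}\\
&=p\int_0^1(1-\tau)\big[(R+\tau)^{p-1}+(R-\tau)^{\langle p-1\rangle}-2R^{p-1}\big]d\tau .
\end{aligned}$$
For $0<\tau\le R$, the last bracket is negative by strict concavity of $r^{p-1}$. For $\tau>R$, it is negative because
$$(\tau+R)^{p-1}-(\tau-R)^{p-1}\le(2R)^{p-1}<2R^{p-1}.$$
Thus $I_{1+p}<0$.

Now let $\delta=1+p-m\in(0,p-1)$. Since $I_{1+p}(h)=O(h^{1-p})$ as $h\to\infty$, integration by parts gives
$$I_m(t)=t^\delta I_{1+p}(t)+\delta\int_t^\infty h^{\delta-1}I_{1+p}(h)\,dh .$$
Both assertions follow, with $\kappa=-\delta\int_1^\infty h^{\delta-1}I_{1+p}(h)\,dh$. □

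## 3. Main results

We first introduce the representation of $\Lambda^m$ on which the proofs rest. Let $2<m<3$. For $y\in\mathbb R^d$, define
$$T_yv(x)=v(x+y)-\partial_yv(x+y),\qquad K_y=I-\tfrac12\partial_y^2-T_y .$$
Thus $T_yv(x)$ is the value at $x$ of the tangent plane to $v$ at $x+y$. By translation invariance,
$$\|T_yv\|_p=\|v-\partial_yv\|_p. \tag{7}$$
Differentiating $T_{ty}v$ with respect to $t$ gives
$$K_yv=\int_0^1t\,\big[\partial_y^2v(\cdot+ty)-\partial_y^2v\big]dt .$$
Hence, for $v\in C_c^\infty$, every Lebesgue norm of $K_yv$ is $O(\min\{|y|^3,|y|^2\})$.

With $\tau=y\cdot\xi$, the symbol of $T_y$ is $e^{i\tau}(1-i\tau)$. The symbol of $K_y$ has odd imaginary part, and its real part is
$$k(\tau)=1+\tfrac12\tau^2-\cos\tau-\tau\sin\tau=\tfrac12\big|e^{i\tau}(1-i\tau)-1\big|^2\ge0 .$$
By homogeneity and rotation invariance, there is $c_{d,m}>0$ such that the measure $\nu(dy)=c_{d,m}|y|^{-d-m}dy$ satisfies $\int k(y\cdot\xi)\,\nu(dy)=|\xi|^m$. Consequently,
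$$\Lambda^mv=\int K_yv\;\nu(dy),\qquad v\in C_c^\infty, \tag{8}$$
where the integral converges absolutely in $L^p$. By the theorems of Plancherel and Tonelli,
$$2\,\mathcal E(w)=\int\|T_yw-w\|_2^2\;\nu(dy),\qquad w\in H^1. \tag{9}$$

**Theorem 1.** *Let $1<p<\infty$, $p\ne2$ and $m>0$. Then $\Lambda^m$ is accretive in $L^p(\mathbb R^d)$ if and only if $m\le1+p_*$.*

**Proof.** By Lemmas 1 and 2, we may assume that $1<p<2$ and $m>2$.

*Sufficiency.* Let $m\le1+p$, so that $m<3$. For $v\in C_c^\infty$, put
$$\mathcal B(y)=\int B(T_yv,v)\,dx\ge0 .$$
The definition of $B$ and (7) give
$$p\langle v-T_yv,J_pv\rangle=\mathcal B(y)+\|v\|_p^p-\|v-\partial_yv\|_p^p .$$
Adding the same identity for $-y$ and using (6), we obtain
$$p\langle K_yv+K_{-y}v,J_pv\rangle=\mathcal B(y)+\mathcal B(-y)-\int_{v\ne0}|v|^pF\Big(\frac{\partial_yv}{v}\Big)dx. \tag{10}$$

We integrate (10) over $|y|>\varepsilon$ with respect to $\nu$. Fubini's theorem applies to the last term because of (6), the bound $|F(h)|\le Mh^2$, and $\int_{|y|>\varepsilon}|y|^2\nu(dy)<\infty$. In polar coordinates we find
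$$\begin{aligned}
p\int_{|y|>\varepsilon}\langle K_yv,J_pv\rangle\,\nu(dy)
={}&\int_{|y|>\varepsilon}\mathcal B\,d\nu\\
&-\frac{c_{d,m}}2\int_{v\ne0}\int_{S^{d-1}}|v|^{p-m}|\partial_\theta v|^m\,I_m\Big(\varepsilon\Big|\frac{\partial_\theta v}v\Big|\Big)d\theta\,dx,
\end{aligned}$$
where the last integrand is taken to be zero when $\partial_\theta v=0$.

By Lemma 5, $-I_m\ge\kappa\mathbf 1_{(0,1]}$, where we take $\kappa=0$ if $m=1+p$. Insert this bound and let $\varepsilon\to0$. From (8) and monotone convergence,
$$p\langle\Lambda^mv,J_pv\rangle\ \ge\ \int\mathcal B\,d\nu+\kappa'\int_{v\ne0}|v|^{p-m}|\nabla v|^mdx. \tag{11}$$
Here $\kappa'=\kappa'(d,m,p)>0$ if $m<1+p$, and the last term is omitted if $m=1+p$. This proves (4).

*Necessity.* Let $m>1+p$, and suppose that (4) holds. If $d>1$, apply (4) to $v(x_1)\chi(\varepsilon x')$, with $0\ne\chi\in C_c^\infty(\mathbb R^{d-1})$. After rescaling $x'$, the symbol becomes $(\xi_1^2+\varepsilon^2|\xi'|^2)^{m/2}$. Letting $\varepsilon\to0$ gives (4) in dimension one. We may therefore assume that $d=1$.

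Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(x)=x$ on $[-1,1]$, and put $v_R(x)=R\varphi(x/R)$. As $R\to\infty$,
$$\langle\Lambda^mv_R,J_pv_R\rangle=R^{1+p-m}\langle\Lambda^m\varphi,J_p\varphi\rangle\to0,\qquad \|\Lambda^mv_R\|_\infty=O(R^{1-m}).$$
Let $g=-(\chi*\chi)'$, where now $0\ne\chi\in C_c^\infty(\mathbb R)$ is even. For $\eta\in\mathbb R$ and large $R$,
$$J_p(v_R+\eta g)=J_pv_R+G_\eta,\qquad G_\eta(x)=(x+\eta g(x))^{\langle p-1\rangle}-x^{\langle p-1\rangle},$$
and $|G_\eta|\le2|\eta g|^{p-1}$.

The function $|\xi|^m\hat g$ and its first two derivatives are integrable, so $\Lambda^mg(x)=O((1+x^2)^{-1})$. Also, $|J_pv_R(x)|\le\|\varphi'\|_\infty^{p-1}|x|^{p-1}$. Applying (4) to $v_R+\eta g$ and letting $R\to\infty$, we get by dominated convergence
$$0\le\eta\,\ell+O(|\eta|^p),\qquad \ell=\int\Lambda^mg(x)\,x^{\langle p-1\rangle}dx .$$
Since $p>1$ and $\eta$ can have either sign, $\ell=0$.

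On the other hand, $x^{\langle p-1\rangle}=c_p\int_0^\infty\sin(x\xi)\,\xi^{-p}d\xi$ with $c_p>0$. The corresponding integral of absolute values is a multiple of $|x|^{p-1}$, so Fubini's theorem applies. Since $\int g(x)\sin(x\xi)\,dx=\xi\hat\chi(\xi)^2$, it gives
$$\ell=c_p\int_0^\infty\xi^{m+1-p}\,\hat\chi(\xi)^2d\xi>0 .$$
This is a contradiction. □

Lemma 1 turns the theorem into a statement about the fractional heat equation.

**Corollary 1.** *Let $1<p<\infty$. If $1<s<3/2$, then $e^{-t(-\Delta)^s}$ is a contraction semigroup on $L^p(\mathbb R^d)$ if and only if*
$$2s-1\le p\le\frac{2s-1}{2s-2}.$$
*If $s\ge3/2$, it is a contraction semigroup only for $p=2$.*

For example, the range for $s=5/4$ is $3/2\le p\le3$. The two terms on the right of (11) also give a coercive estimate.

**Theorem 2.** *Let $1<p<\infty$, $p\ne2$ and $m>0$. There is $c>0$ such that*
$$\langle\Lambda^mv,J_pv\rangle\ge c\,\mathcal E(v^{\langle p/2\rangle}),\qquad v\in C_c^\infty(\mathbb R^d), \tag{12}$$
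*if and only if $m<1+p_*$.*

**Proof.** We first show that (12) for an exponent $q$ implies (12) for $p=q'$. The inequality for $q$ extends to $H^{m,q}$, because $C_c^\infty$ is a core, $z\mapsto z^{\langle q/2\rangle}$ is continuous from $L^q$ to $L^2$, and $\mathcal E$ is lower semicontinuous.

Given $v\in C_c^\infty$, put $z=J_pv$. Then $J_qz=v$ and $z^{\langle q/2\rangle}=v^{\langle p/2\rangle}$. For $t>0$, the mean value theorem applied to $\|S(\cdot)z\|_q^q$ gives $\tau\in(0,t)$ such that
$$cqt\,\mathcal E\big((S(\tau)z)^{\langle q/2\rangle}\big)\le\|z\|_q^q-\|S(t)z\|_q^q\le q\langle z-S(t)z,v\rangle=q\langle z,v-S(t)v\rangle .$$
The second inequality follows from convexity. Dividing by $qt$ and letting $t\to0$ proves (12) for $p$. By this and Lemma 2, we may assume that $1<p<2$ and $m>2$.

Let $m<1+p$, $v\in C_c^\infty$ and $w=v^{\langle p/2\rangle}$. Write
$$T_yw-w=\big[(T_yv)^{\langle p/2\rangle}-w\big]+\big[T_yw-(T_yv)^{\langle p/2\rangle}\big].$$
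By (5), the squared $L^2$ norm of the first bracket is at most a constant times $\mathcal B(y)$. By Lemma 4, the second bracket is almost everywhere a translate of
$$w\,\rho\Big(\frac{\partial_yv}v\Big)\mathbf 1_{\{v\ne0\}},\qquad \rho(h)=1-\frac p2h-(1-h)^{\langle p/2\rangle}.$$
We have $\rho(h)=O(\min\{h^2,|h|\})$ and $2<m<3$. Therefore $\int\rho(y\cdot\zeta)^2\nu(dy)=M_1|\zeta|^m$ for all $\zeta\in\mathbb R^d$, with $M_1<\infty$. It follows from (9) that
$$\mathcal E(w)\le M_2\Big(\int\mathcal B\,d\nu+\int_{v\ne0}|v|^{p-m}|\nabla v|^mdx\Big).$$
Together with (11), this proves (12).

If $m>1+p$, then (12) fails by Theorem 1. If $m=1+p$, take $v\in C_c^\infty$ equal to $x_1$ near the origin. Multiplying $v^{\langle p/2\rangle}$ by a suitable smooth cutoff gives $x_1^{\langle p/2\rangle}\chi_1(x_1)\chi_2(x')$, where $\chi_1=1$ near zero and $\chi_2\ne0$. The modulus of the Fourier transform of $x_1^{\langle p/2\rangle}\chi_1$ is asymptotic to a nonzero multiple of $|\xi_1|^{-1-p/2}$. Hence $v^{\langle p/2\rangle}\notin H^{(1+p)/2}$. The right side of (12) is then infinite, while the left side is finite. □

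We next show that a different principal symbol cannot raise the order. By an *operator of order $m$* we mean
$$Pv(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}a(x,\xi)\hat v(\xi)\,d\xi,$$
where $a$ is a continuous complex function with $|a(x,\xi)|\le M(1+|\xi|)^m$. We require that, as $\varepsilon\to0$, the functions $\varepsilon^ma(x,\xi/\varepsilon)$ converge locally uniformly on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ to a principal symbol $a_0\not\equiv0$.

**Theorem 3.** *Let $1<p<\infty$, $p\ne2$, and let $P$ be an operator of order $m$. Suppose that, for some $\omega\in\mathbb R$,*
$$\operatorname{Re}\langle Pv,J_pv\rangle\ge-\omega\|v\|_p^p$$
*for all complex $v\in C_c^\infty$. Then $m\le1+p_*$.*

**Proof.** We may assume that $m>2$. Choose $x_0$ such that $b=a_0(x_0,\cdot)\not\equiv0$, and put $b(0)=0$. Then $b$ is continuous and positively homogeneous of degree $m$. Apply the hypothesis to $v((x-x_0)/\varepsilon)$, multiply by $\varepsilon^{m-d}$, and let $\varepsilon\to0$. Dominated convergence gives
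$$\operatorname{Re}\langle b(D)v,J_pv\rangle\ge0 \tag{13}$$
for all complex $v\in C_c^\infty$, where $b(D)$ is the multiplier with symbol $b$.

Fix $\xi\ne0$, a trigonometric polynomial $f(t)=\sum c_ke^{ikt}$, and a nonzero $\chi\in C_c^\infty$ with $\chi\ge0$. Insert $v(x)=\chi(x)f(\xi\cdot x/\varepsilon)$ in (13) and multiply by $\varepsilon^m$. As $\varepsilon\to0$, we have $b(k\xi+\varepsilon D)\chi\to b(k\xi)\chi$ uniformly. Averaging the periodic factor, we obtain
$$\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\Big(\sum_kb(k\xi)c_ke^{ikt}\Big)|f|^{p-2}\bar f\,dt\ge0. \tag{14}$$
The choice $f=e^{it}$ shows that $\operatorname{Re}b\ge0$.

Suppose that $b(\xi)=i\mu$ with $\mu$ real. Take $f=1+\eta e^{it}\pm i\eta e^{2it}$ with small $\eta>0$, and put $q=p/2$. Expanding $|f|^{p-2}\bar f=f^{q-1}\bar f^{\,q}$ by the binomial series, we find that the left side of (14) equals
$$\mp\mu\,q(q-1)(2^{m-1}-1)\,\eta^3+O(\eta^4).$$
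Both signs are allowed and $q\ne1$, so $\mu=0$. Since $b\not\equiv0$, it follows that $\operatorname{Re}b\not\equiv0$.

Inequality (13) is preserved when $b$ is composed with an orthogonal map. Averaging over the orthogonal group replaces $b$ by $c|\xi|^m$, with $\operatorname{Re}c>0$. For real $v$ this gives (4), and Theorem 1 applies. □

**Remark 1.** Since $1+p_*<3$, Theorem 3 contains the Langer–Maz'ya theorem for scalar differential operators with bounded continuous coefficients and $1<p<\infty$. Their paper [8] also treats systems.

The sufficiency part of Theorem 1 extends to other Banach spaces and other groups of isometries. In the next statement, $J_p$ is the gradient of $\|\cdot\|^p/p$, and $\nu$ is the measure in (8) with $d=1$.

**Theorem 4.** *Let $1<p<2$ and $2<m\le1+p$. Let $E$ be a real Banach space, each of whose two-dimensional subspaces embeds isometrically in an $L^p$ space. If $G$ generates a $C_0$-group of isometries of $E$, then*
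$$|G|^mx:=\int_{\mathbb R}\big[x-\tfrac12h^2G^2x-e^{hG}(x-hGx)\big]\nu(dh)$$
*defines an accretive operator on $D(G^3)$.*

**Proof.** The space $E$ is smooth, because its two-dimensional subspaces are. For $x\in D(G^3)$, put $T_hx=e^{hG}(x-hGx)$ and denote the integrand by $K_hx$. As before, $\|K_hx\|=O(\min\{|h|^3,h^2\})$. Hence the integral converges, and
$$\|x-hGx\|^p=\|T_hx\|^p=\|x\|^p-\tfrac p2h^2\langle G^2x,J_px\rangle+o(h^2).$$
Represent $x$ and $Gx$ isometrically by $a,b\in L^p(\mu)$. Apply Fatou's lemma to the nonnegative functions $h^{-2}(|a+hb|^p+|a-hb|^p-2|a|^p)$. It shows that $b=0$ almost everywhere on $\{a=0\}$, and that
$$(p-1)\int_{a\ne0}|a|^{p-2}b^2d\mu\le-\langle G^2x,J_px\rangle .$$
By convexity, $p\langle x-T_hx,J_px\rangle\ge\|x\|^p-\|x-hGx\|^p$. Therefore
$$p\langle K_hx+K_{-h}x,J_px\rangle\ge-\int_{a\ne0}|a|^pF(hb/a)\,d\mu .$$
By Fubini's theorem and Lemma 5, the $\nu$-integral of the right side over $h>\varepsilon$ is nonnegative. Letting $\varepsilon\to0$ finishes the proof. □

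**Remark 2.** Theorem 4 applies to measure-preserving flows on $L^p(\mu)$ that act strongly continuously. It also applies to the Schatten class $S_p$, $1<p<2$, whose real two-dimensional subspaces embed isometrically in $L^p$ by a theorem of Heinävaara [7].

## 4. Applications

We now consider obstacle problems. Let $\psi_1,\psi_2:\mathbb R^d\to[-\infty,\infty]$ be measurable, and assume that
$$\psi_1\le z\le\psi_2\quad\text{for some }z\in C_c^\infty. \tag{15}$$
Put
$$C_p=\{v\in L^p:\psi_1\le v\le\psi_2\},\qquad Qv=\max\{\psi_1,\min\{v,\psi_2\}\}.$$
For every $p$, the map $Q$ is the sunny nonexpansive retraction of $L^p$ onto $C_p$. Exterior Dirichlet conditions are included by taking $\psi_1=\psi_2=0$ outside a domain.

For $f\in L^2$, let $\mathcal Rf$ be the unique minimizer of $\mathcal E(v)+\|v-f\|_2^2$ over $C_2$. Equivalently, $u=\mathcal Rf\in C_2\cap H^{m/2}$ solves
$$\langle\Lambda^{m/2}u,\Lambda^{m/2}(v-u)\rangle+\langle u-f,v-u\rangle\ge0,\qquad v\in C_2\cap H^{m/2}. \tag{16}$$
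Since $\Lambda^m$ is unbounded, we replace the inner step of (2) by a resolvent. The datum $f$ serves as the anchor.

**Algorithm 1.** *Given $f$, $x_0$, $\alpha_n\in[0,1)$ and $\beta_n\in(0,1)$, put $\lambda_n=\beta_n/(1-\beta_n)$ and*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q\big[\beta_nf+(1-\beta_n)(I+\lambda_n\Lambda^m)^{-1}x_n\big],\qquad n\ge0. \tag{17}$$

In $L^2$ this is a relaxed backward–backward splitting of the kind studied by Passty [10]. Theorem 1 is what allows us to pass to $L^p$ when $m>2$.

**Theorem 5.** *Let $1<p<\infty$, $p\ne2$, and assume (15).*

*(i) If $m\le1+p_*$, then the restriction of $\mathcal R$ to $L^2\cap L^p$ extends uniquely to a nonexpansive map $\mathcal R:L^p\to C_p$.*

*(ii) If $m<1+p_*$, $\beta_n\to0$ and $\sum(1-\alpha_n)\beta_n=\infty$, then for all $f,x_0\in L^p$ the sequence (17) converges strongly in $L^p$ to $\mathcal Rf$.*

*(iii) If $m>1+p_*$, then the conclusion of (i) fails for $\psi_1=-\infty$, $\psi_2=\infty$.*

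**Proof.** Fix parameter sequences as in (ii), and put $\gamma_n=(1-\alpha_n)\beta_n$.

We first prove convergence in $L^2$ for $f,x_0\in L^2$. Let $u=\mathcal Rf$ and $\Phi=\frac12\mathcal E$. Let $\Gamma(v)=\frac12\|v-f\|_2^2$ on $C_2$, and $\Gamma=\infty$ elsewhere. Put
$$y_n=(I+\lambda_n\Lambda^m)^{-1}x_n,\qquad w_n=Q[\beta_nf+(1-\beta_n)y_n].$$
Then $y_n$ minimizes $\lambda_n\Phi+\frac12\|\cdot-x_n\|_2^2$, and $w_n$ minimizes $\lambda_n\Gamma+\frac12\|\cdot-y_n\|_2^2$. Strong convexity gives
$$\begin{aligned}
\|y_n-u\|_2^2&\le\|x_n-u\|_2^2+2\lambda_n(\Phi(u)-\Phi(y_n)),\\
(1+\lambda_n)\|w_n-u\|_2^2&\le\|y_n-u\|_2^2-\|w_n-y_n\|_2^2+2\lambda_n(\Gamma(u)-\Gamma(w_n)).
\end{aligned}$$
Hence $\|w_n-u\|_2^2\le(1-\beta_n)\|x_n-u\|_2^2+2\beta_n\delta(\lambda_n)$, where
$$\delta(\lambda)=\Phi(u)+\Gamma(u)-\inf_{y,w}\Big\{\Phi(y)+\Gamma(w)+\frac1{2\lambda}\|y-w\|_2^2\Big\}\ge0 .$$
As $\lambda\to0$, almost minimizing pairs $(y,w)$ are bounded and satisfy $y-w\to0$. Passing to a common weak limit along a subsequence and using weak lower semicontinuity, we see that $\delta(\lambda)\to0$. Since
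$$\|x_{n+1}-u\|_2^2\le(1-\gamma_n)\|x_n-u\|_2^2+2\gamma_n\delta(\lambda_n),$$
Lemma 3 shows that $x_n\to u$ in $L^2$.

Next, let $r\in(1,\infty)\setminus\{2\}$ satisfy $m\le1+r_*$. By Theorem 1 and Lemma 1, the resolvents in (17) are contractions of $L^r$. If $\tilde x_n$ is generated from $\tilde f,\tilde x_0$, and all the data lie in $L^r$, then
$$\|x_{n+1}-\tilde x_{n+1}\|_r\le(1-\gamma_n)\|x_n-\tilde x_n\|_r+\gamma_n\|f-\tilde f\|_r .$$
By induction,
$$\|x_n-\tilde x_n\|_r\le\max\{\|x_0-\tilde x_0\|_r,\|f-\tilde f\|_r\}. \tag{18}$$
We also have $Qz=z$, $(1-\beta_n)\lambda_n=\beta_n$ and $\|(I+\lambda\Lambda^m)^{-1}z-z\|_r\le\lambda\|\Lambda^mz\|_r$. The same induction therefore gives
$$\|x_n-z\|_r\le\max\{\|x_0-z\|_r,\ \|f-z\|_r+\|\Lambda^mz\|_r\}. \tag{19}$$

To prove (i), take $r=p$, $x_0=\tilde x_0=z$ and $f,\tilde f\in L^2\cap L^p$. Pass to almost everywhere convergent subsequences in (18) and (19). Fatou's lemma yields $\mathcal Rf\in C_p$ and $\|\mathcal Rf-\mathcal R\tilde f\|_p\le\|f-\tilde f\|_p$. The extension exists and is unique by density.

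To prove (ii), choose $r$ such that $p$ lies strictly between $2$ and $r$, and $m\le1+r_*$. For $f,x_0\in L^2\cap L^r$, the sequence $x_n-\mathcal Rf$ is bounded in $L^r$ by (19) and (i), and tends to zero in $L^2$. By Hölder's inequality, it tends to zero in $L^p$. General data are handled by density, using (i) and the uniform estimate (18) with exponent $p$.

Finally, without obstacles $\mathcal R=(I+\Lambda^m)^{-1}$. By dilation, all the resolvents $(I+\lambda\Lambda^m)^{-1}$ have the same norm on $L^p$. Thus (iii) follows from Lemma 1 and Theorem 1. □

Strongly accretive operators are the subject of the applications in [15]. Theorem 2 supplies nonsymmetric examples of order greater than two.

**Corollary 2.** *Let $1<p<\infty$, $p\neq2$ and $m<1+p_*$. Let $\Omega\subset\mathbb R^d$ be a nonempty open set of finite measure, and let $b$ be a locally bounded, divergence-free vector field. Then*
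$$\langle\Lambda^mv+b\cdot\nabla v,J_pv\rangle\ge c\,|\Omega|^{-m/d}\|v\|_p^p,\qquad v\in C_c^\infty(\Omega),$$
*where $c>0$ depends only on $d$, $m$ and $p$.*

**Proof.** The drift contributes $p^{-1}\int b\cdot\nabla|v|^p\,dx=0$. The function $w=v^{\langle p/2\rangle}$ satisfies $|\hat w|^2\le|\Omega|\,\|w\|_2^2$. Choose $\varrho$ so that the ball $\{|\xi|<\varrho\}$ has volume $(2\pi)^d/(2|\Omega|)$. At least half of $\int|\hat w|^2$ comes from outside this ball, so $\mathcal E(w)\ge\frac12\varrho^m\|v\|_p^p$. Now apply (12). □

**Remark 3.** For data outside $L^2$, the solution of (16) is understood through the continuous extension in Theorem 5(i). We do not assert that it belongs to $H^{m,p}$. At the critical order $m=1+p_*$, the solution operator is nonexpansive and the iteration is stable in the sense of (18), but we have not decided whether (17) converges strongly in $L^p$.
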